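\documentclass{article}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cut}[1]{\lVert#1\rVert_\square}
\newcommand{\dcut}{\delta_\square}
\newcommand{\hG}{\widehat G}

\begin{document}

\title{\bf\large\MakeUppercase{Adaptive respondent driven sampling characterises sparse graph convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
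We study adaptive respondent-driven surveys of an arbitrary graph whose size~$n$ and average degree are known. Seeds are drawn proportionally to degree. Participants report their degree, refer a uniformly chosen neighbour whenever asked, and are recognised if they reappear. For every~$\alpha>0$ we build a weighted graph from a sample of size~$n^{1/2+\alpha}$. In the cut-metric, it converges in probability to a graphon of integral one if and only if the normalised population graphs converge to that graphon. No survey of size~$n^{1/2+o(1)}$ recovers all limits. The proof combines collision counts for random walks, Grothendieck's factorisation theorem and a random greedy packing of paths.
\end{abstract}

\section{Introduction}

\noindent In Respondent Driven Sampling (RDS), which goes back to \citet{Heckathorn1997}, a hidden population is explored by asking the people already found to bring in their contacts. Everything the survey learns about the network of contacts must therefore be read off a collection of random walks.

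\citet{AR16,AR18} used graph limits to describe what such a sample says about the whole network. In their second paper a Markov chain runs on a graphon, and the observed labels of about~$n^{1+\alpha}$ participants are clumped into~$n$ bins. Under upper and lower bounds on the transition density, the resulting sparse graph converges to the graphon. The walk thus takes place on the limit object itself, and the position of each participant in that object is visible.

An actual survey runs on a finite graph, sees no positions, and reaches a small part of the population. Can it still find the limit? For dense graphs, sampling and convergence are tied together by a basic theorem: a sequence converges in the cut-metric exactly when its random induced subgraphs of each fixed size converge in law \citep{BCLSV08,Lovasz12}. For the sparse limits of \citet{BR09} and \citet{BCCZ1,BCCZ2} such subgraphs are empty with high probability, and, as \citet{AR18} point out, subgraph counts do not characterise convergence.

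We show that link-tracing provides a substitute. Suppose that the number~$n$ of vertices and the average degree are known, and that a participant may be asked for referrals repeatedly. Then a single adaptive survey design of size~$n^{1/2+\alpha}$ produces a weighted graph which converges to a normalised graphon precisely when the population graphs do. The graphs are arbitrary. Their degrees may diverge as slowly as one likes, and the limit may be unbounded, disconnected or bipartite. We also show that no design of size~$n^{1/2+o(1)}$ has this property.

The closest results come from the theory of sublinear algorithms. Collisions of random walks were used to test expansion by \citet{GR00}, and to test or recover a partition into well-separated expanders by \citet{CPS15}, \citet{CKKMP18} and \citet{GKLMS21}. \citet{KKW26} combine walks of different lengths for the same purpose, and \citet{PY23} treat nearly perfect cuts in expanders. Noisy versions of the clustering problem are studied by \citet{Peng20} and in the recent preprint \citet{Taming26}, which filters random walks recursively. These works look for a prescribed structure, tied to eigenvalues of the walk near~$\pm1$. We are not aware of an earlier method that recovers a general cut-limit of sparse graphs from~$n^{1/2+\alpha}$ observations.

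The main obstacle is that cut convergence gives no control over the spectrum. One can rewire~$o(n)$ vertices into nearly closed pockets of many different sizes without changing the limit. In a walk of length~$t$, the information about the limit typically decays exponentially in~$t$, and the contribution of the pockets can be far larger. We deal with this by a collision test for paths. We delete a maximal disjoint family among randomly sampled paths that fail the test. Grothendieck's theorem shows that few vertices are deleted, and a theorem of \citet{YYI12} shows that a survey can tell cheaply whether a vertex was deleted. On the remaining graph, long walks are almost evenly spread, and a polynomial recovers the one-step matrix from its high powers.

Section~\ref{sec2} collects the background. Section~\ref{sec3} contains the sampling model and the two theorems, which are proved in Sections~\ref{sec4} and~\ref{sec5}. Section~\ref{sec6} discusses the assumptions and lists some open problems.

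\section{Sparse graph convergence}\label{sec2}

\noindent We fix notation and then quote three results that are used without proof.

\paragraph{Graphons and weighted graphs.}
A \emph{kernel} is a symmetric integrable function $U:[0,1]^2\to\mathbb R$, and a \emph{graphon} is a non-negative kernel. We write~$\int U$ for the integral over~$[0,1]^2$, and set
\[
 \cut{U}=\sup_{S,T\subseteq[0,1]}\Bigl\lvert\int_{S\times T}U\Bigr\rvert,
 \qquad
 \dcut(U,U')=\inf_\sigma\cut{U^\sigma-U'}.
\]
Here~$\sigma$ runs over the measure-preserving bijections of~$[0,1]$, and $U^\sigma(x,y)=U(\sigma(x),\sigma(y))$. For a finite partition~$\cP$ of~$[0,1]$, the kernel~$U_\cP$ is obtained by averaging~$U$ over products of classes. This operation contracts both~$\cut{\cdot}$ and~$\norm{\cdot}_1$.

A graph on~$[s]=\{1,\dots,s\}$ with real edge weights~$\beta_{ij}$ is identified with the kernel equal to~$\beta_{ij}$ on the $(i,j)$th square of the regular $s\times s$ grid. If~$G$ is a simple graph with~$n$ vertices and average degree~$d>0$, its \emph{normalised graphon} is $g=G/\norm{G}_1=(n/d)G$. A sequence~$G_n$ \emph{converges} to~$\kappa$ if $\dcut(g_n,\kappa)\to0$. Any such limit is a graphon of integral one.

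\paragraph{Sampling from bounded kernels.}
Let $u=(u_1,\dots,u_s)$ be i.i.d.\ uniform on~$[0,1]$, with~$s\geq2$. Let~$U[u]$ be the loopless graph on~$[s]$ with weights~$U(u_i,u_j)$. By \citet[Lemmas~10.6 and~10.16]{Lovasz12} there is an absolute constant~$C$ such that, with probability at least~$1-C/s$,
\begin{align}
 \cut{U[u]}&\leq\cut{U}+Cb\,s^{-1/4} &&\text{if }\abs{U}\leq b,\label{samp1}\\
 \dcut(U[u],U)&\leq Cb\,(\log s)^{-1/2} &&\text{if }0\leq U\leq b.\label{samp2}
\end{align}

\paragraph{Grothendieck's factorisation theorem.}
For every real square matrix~$R$ there are probability vectors~$\mu$ and~$\nu$ such that, for all real vectors~$v$ and~$w$,
\begin{equation}\label{groth}
 \abs{v^{\mathsf T}Rw}\leq 8\max_{S,T}\Bigl\lvert\sum_{x\in S,\,y\in T}R(x,y)\Bigr\rvert
 \Bigl(\sum_x\mu_xv_x^2\Bigr)^{1/2}\Bigl(\sum_y\nu_yw_y^2\Bigr)^{1/2}.
\end{equation}
See \citet[Section~2]{Pisier12}. The real Grothendieck constant is less than~$2$, and passing from sign vectors to sets costs a factor~$4$.

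\paragraph{The greedy independent set.}
Order the vertices of a finite graph~$J$ uniformly at random, and accept a vertex if none of its earlier neighbours is accepted. Whether a vertex is accepted can be decided recursively: examine its earlier neighbours in increasing order, and stop at the first accepted one. \citet[Theorem~2.1]{YYI12} show that the expected number of calls of this recursion, summed over all starting vertices, is at most
\begin{equation}\label{yyi}
 \abs{V(J)}+\abs{E(J)}.
\end{equation}
The idea of simulating a random greedy algorithm locally is due to \citet{NO08}.

\section{Model and main results}\label{sec3}

\subsection{RDS on a finite graph}

\noindent The population is a simple graph~$G$ with~$n$ vertices and average degree~$d>0$. The surveyor knows~$n$ and~$d$, and can make two kinds of request.
\begin{itemize}
\item A \emph{seed} is a vertex drawn from the stationary distribution $\pi(x)=\deg(x)/(nd)$.
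\item A \emph{referral} is a uniformly chosen neighbour of an earlier participant, who is selected by the surveyor.
\end{itemize}
Each request uses fresh randomness. The surveyor learns the degree of the new participant and which earlier participants, if any, are the same person. Nothing else is observed.

An \emph{RDS procedure of size~$N=N(n)$} is a randomised rule which makes at most~$N$ requests, each of which may depend on the previous answers, and then returns a graph with real edge weights. Below, $G_n$ always has~$n$ vertices and at least one edge, and~$n$ runs through an infinite set of integers. We write~$g_n$ for its normalised graphon and~$\hG_n$ for the output of the procedure.

\subsection{Main results}

\begin{theorem}\label{thm1}
For every $0<\alpha\leq1/2$ there is an RDS procedure of size~$n^{1/2+\alpha}$, using at most~$n^\alpha$ seeds, with the following property. For every sequence~$G_n$ and every graphon~$\kappa$ with~$\int\kappa=1$,
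\[
 \dcut(g_n,\kappa)\to0
 \qquad\text{if and only if}\qquad
 \dcut(\hG_n,\kappa)\to0\ \text{ in probability.}
\]
\end{theorem}

The procedure depends neither on~$\kappa$ nor on the speed of convergence. It therefore applies to sequences that are only relatively compact. These include the $L^p$ upper regular sequences with~$p>1$; see \citet[Theorem~2.8]{BCCZ1}.

\begin{corollary}\label{cor}
Suppose that every subsequence of~$G_n$ has a further subsequence converging to a graphon. Then the procedure of Theorem~\ref{thm1} satisfies $\dcut(\hG_n,g_n)\to0$ in probability. In particular, it estimates the size of a maximum cut of~$G_n$ with an error that is~$o(\abs{E(G_n)})$ in probability.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm1} along convergent subsequences. The proportion of edges in a maximum cut equals $2\sup_S\int_{S\times S^c}g_n$, and this functional is $2$-Lipschitz for~$\dcut$.
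\end{proof}

The second theorem says that~$\alpha$ cannot be allowed to tend to zero, however slowly. Let~$\kappa_0\equiv1$. Let~$\kappa_1(x,y)$ equal~$3/2$ if~$x$ and~$y$ lie in the same half of~$[0,1]$, and~$1/2$ otherwise.

\begin{theorem}\label{thm2}
For every RDS procedure of size $N\leq n^{1/2+o(1)}$ there are $i\in\{0,1\}$ and a sequence~$G_n$ converging to~$\kappa_i$ such that $\dcut(\hG_n,\kappa_i)$ does not tend to~$0$ in probability.
\end{theorem}

\section{Proof of Theorem~\ref{thm1}}\label{sec4}

\noindent We first define an ideal version of the output. Throughout, $n$ is large, and we often drop it from the notation. Put
\[
 \xi=\lceil n^{\alpha/100}\rceil,\qquad M=n\xi^3,\qquad s=\xi^{24},\qquad
 Q=\lceil\xi^4\sqrt M\,\rceil,\qquad H=\lfloor\log\log n\rfloor .
\]
Give each vertex of~$G$ exactly~$\xi^3$ copies, and let~$\Omega$ be the set of all~$M$ copies. This will make most walks self-avoiding. Identify the copies of a vertex with equal subintervals of its interval in~$[0,1]$.

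For a matrix~$X$ indexed by~$\Omega$, let~$\overline X$ be the step function with values~$MX(x,y)$. We write~$\norm{X}_1$ and~$\cut{X}$ for the norms of~$\overline X$. Thus $\norm{X}_1=M^{-1}\sum_{x,y}\abs{X(x,y)}$, and~$\cut{X}$ is at most the Euclidean operator norm~$\norm{X}_{\rm op}$.

Let $u_1,\dots,u_s$ be i.i.d.\ uniform on~$[0,1]$, and let~$x_i\in\Omega$ be the interval containing~$u_i$. We construct one candidate output for each \emph{level} $h\in\{2,\dots,H\}$, using the parameters
\[
 \ell=\Bigl\lfloor\frac{\log\xi}{5h^4}\Bigr\rfloor\geq1,\qquad m=4h^4\ell .
\]

\paragraph{Walks.}
Call a vertex \emph{moderate} if its degree lies in~$[d/h,hd]$. Set $A(x,y)=1/(hd\xi^3)$ if~$x$ and~$y$ are copies of adjacent moderate vertices, and~$A(x,y)=0$ otherwise. The matrix~$A$ is symmetric, its row sums are at most~$1$, and its entries are at most~$\xi^{-3}$. Moreover, $h\overline A$ is the restriction of~$g$ to pairs of moderate vertices.

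A \emph{walk} is the killed Markov chain with transition matrix~$A$. A path $\gamma=(\gamma_0,\dots,\gamma_t)$ has \emph{weight} $A(\gamma)=\prod_{k=1}^tA(\gamma_{k-1},\gamma_k)$.

\paragraph{Testing a path.}
Let~$\gamma$ have length~$2\ell$. Run a Poisson$(\sqrt M)$ number of walks of length~$\ell$ from~$\gamma_0$, and let~$\cS$ be the set of endpoints of those that survive. Independently, obtain~$\cS'$ in the same way from~$\gamma_{2\ell}$. The path is \emph{flagged} if
\[
 \gamma_\ell\in\cS\cup\cS'\qquad\text{or}\qquad\abs{\cS\cap\cS'}\geq\xi^4 .
\]
Let~$f(\gamma)$ be the probability of this event.

\paragraph{Deleting paths.}
Independently of~$u$, let~$\Pi$ be a Poisson process with intensity~$\xi^2A(\gamma)$ on the self-avoiding paths of length~$2\ell$ in~$\Omega$. Each member of~$\Pi$ is tested independently and receives an independent uniform time in~$[0,1]$. Go through the flagged members in order of time, and accept each one that is disjoint from all those accepted before. Let~$Z\subseteq\Omega$ be the union of the accepted paths. Let~$W$ be the matrix~$A$ with the rows and columns in~$Z$ set to zero.

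\paragraph{The output.}
Define the polynomial
\[
 q(z)=z\sum_{k=2\ell}^m\binom mk z^{2k}(1-z^2)^{m-k}=\sum_{t=4\ell+1}^{2m+1}c_tz^t .
\]
It satisfies
\begin{equation}\label{poly}
 h\sum_t\abs{c_t}\leq h3^m\leq\xi,\qquad \sup_{\abs z\leq1}\abs{q(z)-z}\leq h^{-2}.
\end{equation}
The first bound holds because $3^m\leq\xi^{0.9}$. For the second, note that $\abs{q(z)-z}=\abs z\,\IP[\mathrm{Bin}(m,z^2)<2\ell]$, so we may assume~$\abs z\geq h^{-2}$. Then~$mz^2\geq4\ell$, and Chebyshev's inequality gives the bound $4/(m\abs z)\leq h^{-2}$.

For each~$i<j$ and each $4\ell<t\leq2m+1$, run~$Q$ walks of length~$2\ell$ from~$x_i$ and~$Q$ walks of length~$t-2\ell$ from~$x_j$, independently of~$\Pi$ and its marks. Two walks, one from each batch, \emph{collide} if both survive and they end at the same point. Let~$Y_t(i,j)$ be~$M/Q^2$ times the number of colliding pairs in which both walks avoid~$Z$. The candidate~$\hG^h$ is the loopless graph on~$[s]$ with weights
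\[
 \beta^h_{ij}=\beta^h_{ji}=h\sum_tc_tY_t(i,j)-\frac2h .
\]
Its \emph{defect} is $e_h=1-\int\hG^h$. The output~$\hG$ is a candidate of smallest defect, and we put $e_*=\min_he_h$.

\medskip
The proof has five lemmas. The first three hold for every graph. They show that a survey can produce~$\hG$, that high powers of~$W$ are nearly bounded, and that the defect controls the error. The last two supply what is specific to each direction of the theorem.

We begin with the cost of the survey. The point is that~$Z$ is never computed in full, thanks to~\eqref{yyi}.

\begin{lemma}\label{lem1}
There is an RDS procedure of size~$n^{1/2+\alpha}$, with at most~$n^\alpha$ seeds, whose output is within total variation distance~$o(1)$ of~$\hG$, uniformly in~$G$.
\end{lemma}

\begin{proof}
One step of a walk needs at most one request. From a copy of a moderate vertex of degree~$D$, ask for a referral with probability~$D/(hd)$. If the person referred is moderate, move to a uniformly chosen copy of that person. In all other cases kill the walk.

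\emph{The points~$x_i$.} Call a vertex \emph{relevant} if its degree is at least~$d/H$, and let~$p$ be the proportion of relevant vertices. Walks from other vertices die at once at every level, so these vertices need not be found. Keep a relevant seed of degree~$D$ with probability~$d/(HD)$, and discard all other seeds. A seed is then kept with probability~$p/H$, and a kept seed is uniform among the relevant vertices.

A first batch of~$s^3$ seeds gives an estimate $\hat p\in[0,1]$ with $\IE\abs{\hat p-p}\leq Hs^{-3/2}$. Declare each index~$i\in[s]$ relevant independently with probability~$\hat p$. Assign to the relevant indices uniform copies of the successive kept seeds in a second batch of~$s^3$ seeds. Using~$\hat p$ in place of~$p$ costs at most~$Hs^{-1/2}$ in total variation. If~$p\geq s^{-3/2}$, the second batch contains~$s$ kept seeds with probability~$1-o(1)$. If~$p<s^{-3/2}$, then with probability~$1-o(1)$ none is needed. We have used $2\xi^{72}\leq n^\alpha$ seeds, and from now on we treat the~$x_i$ as exactly uniform.

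\emph{The collisions.} Fix a level. The walks defining the~$Y_t(i,j)$ need $O(\xi^{52}\sqrt M\log^2n)$ requests. After running them, we \emph{query} each point of each colliding pair, that is, we decide whether it lies in~$Z$. For given~$i,j,t$, the expected number of colliding pairs that join up to a given path~$\gamma$ of length~$t$ is $Q^2A(\gamma)/M^2$. The paths with~$\gamma_k=v$ have total weight at most~$1$. Hence the expected number of queries of any given~$v\in\Omega$ is at most
\begin{equation}\label{queries}
 s^2(2m+2)^2Q^2/M^2=O(\xi^{56}M^{-1}\log^2n).
\end{equation}
The list of queries is independent of~$\Pi$ and its marks.

\emph{Answering the queries.} To \emph{inspect} a point~$v$ is to list the members of~$\Pi$ through~$v$, with their flags and times. We generate these when~$v$ is first inspected. For each $0\leq k\leq2\ell$, make a Poisson$(\xi^2)$ number of attempts. Each attempt joins the reversal of a walk of length~$k$ from~$v$ to an independent walk of length~$2\ell-k$ from~$v$. Discard the attempts that are killed, are not self-avoiding, or contain a point inspected earlier. Test the others and give them times. Since~$A$ is symmetric and a Poisson process is independent on disjoint sets, this reveals~$\Pi$ with the correct law. Given the past, an inspection needs $O(\xi^2\sqrt M\log^2n)$ requests on average.

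Let~$J$ be the intersection graph of the flagged members of~$\Pi$. The accepted paths form its random greedy independent set. The number of members through a given point is Poisson with mean at most~$3\ell\xi^2$, so
\[
 \IE\abs{V(J)}\leq M\xi^2,\qquad \IE\abs{E(J)}\leq M(3\ell\xi^2)^2 .
\]
To query~$v$, inspect it and start the recursion of Section~\ref{sec2} from every flagged path through~$v$. One call needs at most~$3\ell$ inspections, and each path is a starting path for at most~$3\ell$ points. By~\eqref{yyi}, the expected number of inspections in a query of~$v$, summed over~$v\in\Omega$, is $O(M\xi^4\log^4n)$.

Together with~\eqref{queries}, this gives $O(\xi^{60}\log^6n)$ inspections and $O(\xi^{62}\sqrt M\log^8n)$ requests per level, in expectation. The expected total over all levels is $O(\xi^{64}\sqrt n)=o(n^{1/2+\alpha})$. If the budget or the supply of kept seeds runs out, we stop and return a graph without edges. By Markov's inequality this has probability~$o(1)$.
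\end{proof}

From here on we work with the ideal output. The next lemma says that, after the deletion, a long walk is spread out except on an event of small probability. It rests on the independence properties of Poisson processes.

\begin{lemma}\label{lem2}
Let $L(x,y)=\min\{W^{2\ell}(x,y),\,\xi^4/M\}$ and $\Delta=W^{2\ell}-L$. At every level, $\IE\norm{\Delta}_1\leq2\xi^{-2}$.
\end{lemma}

\begin{proof}
Fix~$x$ and~$y$, and let~$\cS$ and~$\cS'$ be the sets in the test of a path from~$x$ to~$y$. Put $a_z=\sqrt MA^\ell(x,z)$ and $a'_z=\sqrt MA^\ell(y,z)$. The events $\{z\in\cS\}$ and $\{z\in\cS'\}$, for~$z\in\Omega$, are independent, with probabilities $1-e^{-a_z}$ and $1-e^{-a'_z}$. We sum over paths of length~$2\ell$ according to their midpoint and use $ae^{-a}\leq1-e^{-a}$. This gives
\begin{align*}
 \sum_{\gamma:x\to y}A(\gamma)\bigl(1-f(\gamma)\bigr)
 &=\frac1M\sum_za_za'_ze^{-a_z-a'_z}\,\IP\bigl[\abs{(\cS\cap\cS')\setminus\{z\}}<\xi^4\bigr]\\
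 &\leq\frac1M\sum_z\IP\bigl[z\in\cS\cap\cS',\ \abs{\cS\cap\cS'}\leq\xi^4\bigr]\leq\frac{\xi^4}M .
\end{align*}
The entry~$W^{2\ell}(x,y)$ is the total weight of the paths from~$x$ to~$y$ that avoid~$Z$. Therefore $M\norm{\Delta}_1$ is at most the sum of~$A(\gamma)f(\gamma)$ over all paths of length~$2\ell$ that avoid~$Z$.

Since the entries of~$A$ are at most~$\xi^{-3}$, the paths that are not self-avoiding contribute at most $3\ell^2\xi^{-3}M\leq\xi^{-2}M$ to this sum. For $0\leq\theta\leq1$, let~$\rho_\theta$ be the sum of~$A(\gamma)f(\gamma)$ over the self-avoiding paths that are disjoint from all paths accepted before time~$\theta$. It is non-increasing in~$\theta$, and paths are accepted at rate~$\xi^2\rho_\theta$. At most~$M$ paths are accepted, so
\[
 \xi^2\,\IE\rho_1\leq\xi^2\int_0^1\IE\rho_\theta\,d\theta\leq M .
\]
Adding the two contributions proves the lemma.
\end{proof}

We can now compare the candidates with~$g$. The tools are a second moment bound for collisions and the sampling inequality~\eqref{samp1}. Since $0\leq h\overline W\leq g$, the proportion of edge mass lost at level~$h$ is
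\[
 \tau_h=\norm{g-h\overline W}_1=1-h\norm{W}_1 .
\]

\begin{lemma}\label{lem3}
Let~$U$ be a non-random kernel with~$\abs U\leq\xi$, and let $S,T\subseteq[0,1]$ be non-random measurable sets. With probability~$1-o(1)$, the following hold at all levels simultaneously:
\begin{gather}
 \tau_h+1/h-o(1)\leq e_h\leq\tau_h+3/h+o(1),\label{c1}\\
 \cut{\hG^h-U[u]}\leq\cut{g-U}+3e_h+o(1),\label{c2}\\
 \Bigl\lvert\frac1{s^2}\sum_{i,j:\,u_i\in S,\,u_j\in T}\beta^h_{ij}-\int_{S\times T}g\Bigr\rvert\leq3e_h+o(1).\label{c3}
\end{gather}
All the~$o(1)$ terms depend only on~$n$ and~$\alpha$.
\end{lemma}

\begin{proof}
Fix~$h$ and~$t$. Put $L'=LW^{t-4\ell}$ and $L_t=L(L')^{\mathsf T}$. The matrices~$W$, $L$ and~$L'$ are non-negative, with row and column sums at most~$1$. Hence the entries of~$L$, $L'$ and~$L_t$ are at most~$\xi^4/M$, and
\begin{equation}\label{light}
 L'\leq W^{t-2\ell},\qquad L_t\leq W^t,\qquad \norm{W^t-L_t}_1\leq2\norm{\Delta}_1,
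\end{equation}
where the first two inequalities are entrywise.

Condition on~$Z$ and on $x_i=x$, $x_j=y$. A walk of the first batch survives, avoids~$Z$ and ends at~$z$ with probability~$W^{2\ell}(x,z)$. For the second batch the probability is~$W^{t-2\ell}(y,z)$. Thin these walks independently so that the probabilities become~$L(x,z)$ and~$L'(y,z)$. Let~$Y'_t\leq Y_t(i,j)$ be~$M/Q^2$ times the number of collisions among the retained walks. Then~$Y'_t$ has mean~$ML_t(x,y)$, while~$Y_t(i,j)$ has mean~$MW^t(x,y)$. Pairs without a walk in common are independent, so
\[
 \operatorname{Var}Y'_t\leq\frac{M^2}{Q^4}\Bigl(Q^2\frac{\xi^4}M+2Q^3\frac{\xi^8}{M^2}\Bigr)
 \leq\xi^{-4}+\frac{2\xi^4}{\sqrt M}\leq4\xi^{-4}.
\]
Now average over~$x$, $y$ and~$Z$. By~\eqref{light} and Lemma~\ref{lem2},
\begin{equation}\label{Yerr}
 \IE\abs{Y_t(i,j)-MW^t(x_i,x_j)}\leq2\xi^{-2}+2\,\IE\norm{W^t-L_t}_1\leq10\xi^{-2}.
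\end{equation}

Let~$F$ be the kernel~$h\overline{q(W)}$ with its values truncated to~$[-\xi^5,\xi^5]$. By~\eqref{poly}, the function $h\sum_tc_t\overline{L_t}$ already takes values in this interval. So~\eqref{light}, Lemma~\ref{lem2} and~\eqref{Yerr} yield
\[
 \IE\norm{F-h\overline{q(W)}}_1\leq4/\xi,\qquad
 \IE\norm{\hG^h+2/h-F[u]}_1\leq14/\xi+1/s .
\]
By Markov's inequality, with probability $1-O(H\xi^{-1/2})$ both norms are at most~$\xi^{-1/2}$ at every level. Since~$W$ is symmetric and $\norm{W}_{\rm op}\leq1$, \eqref{poly} also gives $\cut{q(W)-W}\leq h^{-2}$. On that event, therefore,
\begin{equation}\label{Fclose}
 \cut{F-h\overline W}\leq1/h+o(1),\qquad \cut{F-g}\leq\tau_h+1/h+o(1).
\end{equation}

The kernel~$F$ is independent of~$u$. Given~$F$, the sum $s^{-2}\sum_{i\neq j}F(u_i,u_j)1_S(u_i)1_T(u_j)$ has mean $(1-1/s)\int_{S\times T}F$ and variance~$O(\xi^{10}/s)$. It therefore equals $\int_{S\times T}F+o(1)$ at every level, with probability~$1-o(1)$. The same holds with~$[0,1]$ in place of~$S$ and~$T$. Hence $e_h=1-\int F+2/h+o(1)$, and the first part of~\eqref{Fclose} gives~\eqref{c1}. In particular,
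\[
 \tau_h+3/h\leq3e_h+o(1).
\]
The second part of~\eqref{Fclose} now gives~\eqref{c3}. Finally, apply~\eqref{samp1} to~$F-U$, conditionally on~$F$. This kernel is bounded by~$2\xi^5$, and~$s^{-1/4}=\xi^{-6}$. So, with probability at least~$1-CH/s$, we have $\cut{F[u]-U[u]}\leq\cut{F-U}+2C/\xi$ at every level. Together with~\eqref{Fclose}, this proves~\eqref{c2}.
\end{proof}

The fourth lemma is the central one. It shows that along a convergent sequence almost nothing is deleted. As in \citet{ACHKRS10}, Grothendieck's theorem turns a bound on the cut-norm into a spectral bound outside a small set~$B$. The survey does not know~$B$. However, nearly all flagged paths have a fixed fraction of their points in~$B$, so a disjoint family of them covers little.

\begin{lemma}\label{lem4}
If~$G_n$ converges to a graphon~$\kappa$, then $\IE\abs Z=o(M)$ at every fixed level~$h$.
\end{lemma}

\begin{proof}
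Fix~$\eps>0$ with $8\sqrt\eps\leq\exp(-4000h^4/\alpha)$. For large~$n$ we have $\ell\geq\alpha\log n/(1000h^4)$, and so
\begin{equation}\label{small}
 (8\sqrt\eps)^{\ell/2}\leq n^{-2}\leq1/M .
\end{equation}
Choose~$b$ with $\norm{\kappa-\kappa\wedge b}_1\leq\eps/2$. For large~$n$ there is a~$\sigma$ with $\cut{g-(\kappa\wedge b)^\sigma}\leq\eps$. Average~$(\kappa\wedge b)^\sigma$ over the cells of~$\Omega\times\Omega$, restrict it to pairs of moderate vertices, and divide by~$h$. The result is~$\overline K$ for a symmetric matrix~$K$ with entries in~$[0,b/M]$, and~$R=A-K$ satisfies~$\cut R\leq\eps$.

\emph{The exceptional set.} Take~$\mu$ and~$\nu$ from~\eqref{groth}, and let
\[
 B=\Bigl\{x:\mu_x+\nu_x>\frac1{M\sqrt\eps}\Bigr\}\cup\Bigl\{x:\sum_yK(x,y)>2\Bigr\}.
\]
The first set has at most~$2\sqrt\eps M$ points. On the second set the row sums of~$R$ are below~$-1$, so it has at most~$\eps M$ points. Thus~$\abs B\leq3\sqrt\eps M$.

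Let~$A_0$, $K_0$ and~$R_0$ be obtained from~$A$, $K$ and~$R$ by setting the rows and columns in~$B$ to zero. Then $A_0=K_0+R_0$, and~\eqref{groth} gives $\norm{R_0}_{\rm op}\leq8\sqrt\eps$. In each column of~$R_0$, the absolute values of the entries sum to at most~$3$.

\emph{Paths that mostly avoid~$B$.} Let~$D(x,z)$ be the total weight of the paths of length~$\ell$ from~$x$ to~$z$ in which at least~$\ell/2$ steps have both ends outside~$B$. The matrix~$D$ is symmetric, with row sums at most~$1$. We claim that, for large~$n$,
\begin{equation}\label{flat}
 D(x,z)\leq\xi/M\qquad\text{for all }x,z\in\Omega.
\end{equation}
Specify which of the~$\ell+1$ positions of the path lie in~$B$. The contribution of such a pattern to~$D$ is a product~$X_1\cdots X_\ell$. Each~$X_k$ is a block of~$A$, extended by zeros, and at least~$\ell/2$ of the factors are the block~$A_0$. Put~$X'_k=R_0$ for these factors and~$X'_k=X_k$ for the others. Telescoping gives
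\[
 X_1\cdots X_\ell=X'_1\cdots X'_\ell+\sum_kX_1\cdots X_{k-1}\,K_0\,X'_{k+1}\cdots X'_\ell,
\]
where~$k$ runs over the replaced factors.

Blocks of~$A$ have operator norm at most~$1$. By~\eqref{small}, the first term on the right has operator norm, and hence entries, at most~$1/M$. In each remaining term, the product to the left of~$K_0$ has row sums at most~$1$, and the product to the right has absolute column sums at most~$3^\ell$. The entries of that term are therefore at most~$3^\ell b/M$. Summing over the patterns, we obtain $D(x,z)\leq2^{\ell+1}(1+\ell3^\ell b)/M$. Since $\ell\leq(\log\xi)/80$, this proves~\eqref{flat}.

\emph{Counting deleted points.} Call a path of length~$2\ell$ \emph{clean} if at most~$\ell/4$ of its positions lie in~$B$. Both halves of a clean path are counted by~$D$. If~$\gamma$ has ends~$x,y$ and midpoint~$z$, then Markov's inequality gives
\[
 f(\gamma)\leq\sqrt MA^\ell(x,z)+\sqrt MA^\ell(y,z)+M\xi^{-4}A^{2\ell}(x,y).
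\]
Multiply the right side by~$D(x,z)D(z,y)$ and sum over~$x,y,z$. By~\eqref{flat}, the entries of both~$D$ and~$D^2$ are at most~$\xi/M$. It follows that
\[
 \sum_{\gamma\text{ clean}}A(\gamma)f(\gamma)\leq2\xi\sqrt M+\xi^{-3}M .
\]
The expected number of points on clean flagged members of~$\Pi$ is thus at most $3\ell\xi^2(2\xi\sqrt M+\xi^{-3}M)=o(M)$.

An accepted path that is not clean has at most~$3\ell$ points. As it is self-avoiding, more than~$\ell/4$ distinct points of~$B$ are among them. Accepted paths are disjoint, so those that are not clean cover at most~$12\abs B$ points. Hence $\IE\abs Z\leq36\sqrt\eps M+o(M)$, and~$\eps$ can be taken arbitrarily small.
\end{proof}

The last lemma is needed for the converse. It shows that if the outputs converge, then the population graphs are close to bounded graphons. The argument is the energy increment of \citet{FK99}; compare the treatment of quotients in \citet{BCCZ2}.

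\begin{lemma}\label{lem5}
Let~$\kappa$ be a graphon with~$\int\kappa=1$, and suppose that $\dcut(\hG_n,\kappa)\to0$ in probability. Then~$e_*\to0$ in probability. Moreover, for every~$\eps>0$ there are a constant~$b$ and non-random graphons~$U_n\leq b$ such that $\cut{g_n-U_n}\leq5\eps$ for all large~$n$.
\end{lemma}

\begin{proof}
The first claim follows from $\abs{e_*}=\abs{\int\kappa-\int\hG}\leq\dcut(\hG,\kappa)$. For the second, choose~$b>0$ with $\norm{\kappa-\kappa\wedge b}_1\leq\eps$, and put $r=\lceil b^2/\eps^2\rceil$.

Let~$\cP_0$ be the trivial partition of~$[0,1]$. Given~$\cP_k$, take two unions of vertex intervals at which $\cut{g-g_{\cP_k}}$ is attained, and refine~$\cP_k$ by them to obtain~$\cP_{k+1}$. Then
\begin{equation}\label{incr}
 \cut{g-g_{\cP_k}}\leq\norm{g_{\cP_{k+1}}-g_{\cP_k}}_1 .
\end{equation}
The partition~$\cP_r$ is non-random and has at most~$4^r$ classes.

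For a class~$S$ of~$\cP_r$, let~$\widehat S$ be the union of the intervals of those vertices~$i$ of~$\hG$ for which~$u_i\in S$. Use the law of large numbers, inequality~\eqref{c3} and the hypothesis. With probability~$1-o(1)$, there is a~$\sigma$ such that, for all classes~$S$ and~$T$, the measures of~$\widehat S$ and~$S$ differ by~$o(1)$ and
\[
 \int_{\widehat S\times\widehat T}\kappa^\sigma=\int_{\widehat S\times\widehat T}\hG+o(1)=\int_{S\times T}g+o(1).
\]
Fix one such outcome for each large~$n$. Change the partition~$\{\widehat S\}$ on a set of measure~$o(1)$, so that each~$\widehat S$ has exactly the measure of~$S$. Because~$\kappa$ is integrable, the integrals of~$\kappa^\sigma$ change by~$o(1)$. Now map each~$S$ onto~$\widehat S$ in a measure-preserving way. This gives a rearrangement~$\kappa'$ of~$\kappa$ with $\norm{g_{\cP_r}-\kappa'_{\cP_r}}_1=o(1)$.

The graphons $U^{(k)}=(\kappa'\wedge b)_{\cP_k}$ then satisfy $\norm{g_{\cP_k}-U^{(k)}}_1\leq\eps+o(1)$ for all~$k\leq r$. Their increments are orthogonal in~$L_2$, so $\sum_{k<r}\norm{U^{(k+1)}-U^{(k)}}_2^2\leq b^2$. Hence $\norm{U^{(k+1)}-U^{(k)}}_1\leq\eps$ for some~$k<r$. For this~$k$, inequality~\eqref{incr} gives $\cut{g-U^{(k)}}\leq4\eps+o(1)$, and we take~$U_n=U^{(k)}$.
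\end{proof}

It remains to put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem1} it suffices to consider the ideal output. Suppose first that $\dcut(g_n,\kappa)\to0$. We check that the two conclusions of Lemma~\ref{lem5} hold in this case too. For the second conclusion, take~$U_n$ to be a suitable rearrangement of~$\kappa\wedge b$.

For the first, let~$\omega(\eta)$ be the supremum of $\int_{S\times[0,1]}\kappa$ over sets~$S$ of measure at most~$\eta$. Then~$\omega(\eta)\to0$ as~$\eta\to0$. Fix a level~$h$. The vertices of degree below~$d/h$ account for at most a fraction~$1/h$ of the total degree, and at most~$n/h$ vertices have degree above~$hd$. Therefore
\[
 \tau_h\leq\norm{g-h\overline A}_1+h\norm{A-W}_1\leq\frac2h+2\omega(1/h)+o(1)+\frac{2h\abs Z}M .
\]
By Lemma~\ref{lem4} and~\eqref{c1}, with probability~$1-o(1)$,
\[
 -o(1)\leq e_*\leq e_h\leq5/h+2\omega(1/h)+o(1).
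\]
Since~$h$ is arbitrary, $e_*\to0$ in probability.

So the conclusions of Lemma~\ref{lem5} hold under either of the two conditions in the theorem. Fix~$\eps>0$ and take~$U_n$ as in that lemma. By~\eqref{c2} and~\eqref{samp2}, with probability~$1-o(1)$,
\begin{align*}
 \dcut(\hG_n,g_n)&\leq\cut{\hG_n-U_n[u]}+\dcut(U_n[u],U_n)+\cut{U_n-g_n}\\
 &\leq10\eps+3e_*+o(1).
\end{align*}
Thus either condition implies that $\dcut(\hG_n,g_n)\to0$ in probability, and hence implies the other.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{sec5}

\noindent We adapt the noisy parity construction of \citet{CKKMP18}, which concerns a fixed degree, to slowly growing degrees; see also \citet{Yoshida11}. Choose~$\eta=\eta_n\to0$ such that $N\leq n^{1/2+\eta}$ and $\eta\geq(\log n)^{-1/2}$. In this section we put
\[
 D=\lceil1/\eta\rceil,\qquad k=\Bigl\lfloor\frac n{2(D+1)}\Bigr\rfloor,\qquad
 L=\Bigl\lfloor\frac{\log n}{4\log D}\Bigr\rfloor,\qquad r=\lceil n^{3\eta}\rceil .
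\]
Then~$D\to\infty$, $L\to\infty$ and~$\log r=o(L)$.

Take~$D+1$ disjoint \emph{fibres} of~$k$ vertices each, and join every two fibres by an independent uniform perfect matching. This defines a simple $D$-regular graph~$J$. Give each edge~$vw$ a sign~$\chi_{vw}$ in one of two ways.
\begin{itemize}
\item In model~$0$ the signs are independent and uniform.
\item In model~$1$ we set $\chi_{vw}=X_vX_w\zeta_{vw}$. The~$X_v$ are uniform signs, the~$\zeta_{vw}$ are signs of mean~$1/2$, and all are independent.
\end{itemize}
The graph~$G_n$ has vertex set $V(J)\times\{\pm1\}$, padded with isolated vertices to size~$n$. It joins~$(v,a)$ to~$(w,a\chi_{vw})$ for each edge~$vw$ of~$J$ and each sign~$a$. The average degree is the same in both models and is asymptotic to~$D$.

We first identify the limits, by a concentration inequality.

\begin{lemma}\label{lem6}
In model~$i$, the sequence~$G_n$ converges to~$\kappa_i$ almost surely.
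\end{lemma}

\begin{proof}
In model~$1$, rename~$(v,a)$ as~$(v,aX_v)$. The signs in model~$i$ are then independent with mean~$i/2$. For~$v$ and~$w$ in different fibres, $(v,a)$ and~$(w,a')$ are adjacent with probability $(1+iaa'/2)/(2k)$. If the vertices are ordered by their second coordinate, it follows that $\norm{\IE g_n-\kappa_i}_1\to0$.

Fix two vertex sets, and reveal the at most~$nD$ signed edges of~$J$ one at a time. Two possible outcomes of one step can be coupled, by a transposition, so that the completed graphs differ in at most two signed edges. The martingale for the number of edges between the two sets thus has bounded increments. By Azuma's inequality, a deviation of size~$\eps nD$ has probability at most $2\exp(-c\eps^2nD)$, for an absolute constant~$c>0$. There are~$4^n$ pairs of sets, and~$D\to\infty$. The Borel--Cantelli lemma therefore gives $\cut{g_n-\IE g_n}\to0$ almost surely.
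\end{proof}

The survey cannot tell the models apart, because the cycles it finds are few and long.

\begin{lemma}\label{lem7}
The total variation distance between the laws of~$\hG_n$ in the two models tends to~$0$.
\end{lemma}

\begin{proof}
We may tell the surveyor the name~$(v,a)$ of each participant. A referral from~$(v,a)$ then picks one of the other fibres uniformly, and reveals the edge of~$J$ from~$v$ into that fibre, together with its sign. Let~$\Gamma$ be the subgraph of~$J$ revealed by the survey. The graph~$J$ has the same law in both models, and the surveyor follows the same rule. So the likelihood ratio of the whole record, model~$1$ against model~$0$, is
\[
 \Lambda=\IE_X\prod_{vw\in\Gamma}\bigl(1+\tfrac12X_vX_w\chi_{vw}\bigr)=\sum_C2^{-\abs C}\prod_{vw\in C}\chi_{vw}.
\]
Here~$C$ runs over the edge sets in~$\Gamma$ in which every vertex has even degree. Each such set is an edge-disjoint union of cycles. If~$\Gamma$ has~$N_j$ cycles of length~$j$, we obtain
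\begin{equation}\label{lr}
 \abs{\Lambda-1}\leq\exp\Bigl(\sum_j2^{-j}N_j\Bigr)-1 .
\end{equation}

Work in model~$0$. The far end of a newly revealed edge is uniform among at least $k-N\geq k/2$ vertices. Call the edge \emph{closing} if its far end has been seen before. The expected number of closing edges is at most $2N^2/k=o(r)$. A new edge creates a cycle of length at most~$L$ only if its far end is among at most~$D^L$ vertices. This happens at some point of the survey with probability at most $2ND^L/k=o(1)$. Hence, with probability~$1-o(1)$, the graph~$\Gamma$ has at most~$r$ closing edges and no cycle of length at most~$L$. The edges that are not closing form a forest.

On this event, mark the at most~$2r$ endpoints of the closing edges. Every cycle contains a marked vertex. Traverse a cycle of length~$j>L$ once, starting from a marked vertex, and cut it into segments as follows. Go to the furthest marked vertex within the next~$L/2$ steps of the traversal. If there is none, go to the next marked vertex.

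A segment of the first kind is determined by its ends, because there is no short cycle. A segment of the second kind lies in the forest, so it is also determined by its ends. Two consecutive segments have total length above~$L/2$, so there are at most~$5j/L$ segments. Each is specified by its starting point and its kind. It follows that $N_j\leq(8r)^{5j/L}$, which is at most~$(3/2)^j$ for large~$n$. Since~$N_j=0$ for~$j\leq L$, the right side of~\eqref{lr} tends to~$0$. So~$\Lambda\to1$ in probability in model~$0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Suppose that the procedure recovers the limit of every sequence converging to~$\kappa_0$ or~$\kappa_1$. By Lemma~\ref{lem6} and dominated convergence, the event $\{\dcut(\hG_n,\kappa_i)<1/16\}$ has probability tending to~$1$ in model~$i$. These two events are disjoint, because $\dcut(\kappa_0,\kappa_1)=1/8$. This contradicts Lemma~\ref{lem7}.
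\end{proof}

\section{Discussion}\label{sec6}

\paragraph{The defect.}
Lemma~\ref{lem3} makes no assumption on the graph. By~\eqref{c1}, the observed number~$e_*$ is, up to~$o(1)$ and with high probability, an upper bound on the share of the edges that the procedure has discarded. This is why the level can be chosen from the data, and it is what makes the converse in Theorem~\ref{thm1} possible.

\paragraph{Respondent Driven Sampling.}
Theorem~\ref{thm1} describes what link-tracing can reveal in principle. It needs neither labels nor clumping, but it asks more of the participants than the single chain of \citet{AR18} does. Sampling is with replacement, some participants make more than~$\sqrt n$ referrals, and the surveyor returns to people according to what has been observed. The procedure is asymptotic, and we do not propose it as a design for fieldwork.

\paragraph{Open Problems.}
\begin{enumerate}
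\item[(1)] Field studies allow each participant only a few referrals. What sample size is needed to recover every limit when the number of coupons is fixed?
\item[(2)] Our procedure uses up to~$n^\alpha$ independent stationary seeds. If the limit is connected, does one such seed suffice?
\item[(3)] The deletion step is adaptive. Can the exponent~$1/2$ be reached with a referral forest that is fixed before the survey starts?
\end{enumerate}

\end{document}
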